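# When Are Difference Predicates Necessary? A Width Criterion for Fold/Unfold Proofs of Permutation Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fold/unfold transformations can remove algebraic data types (ADTs) from constrained Horn clauses, and they succeed more often when they may introduce difference predicates. We ask whether the need for these predicates depends on how a program is written or on the function it computes. We answer this for the goal stating that every integer occurs equally often in the input and in the output. We use the rules of De Angelis, Fioravanti, Pettorossi and Proietti, with unfolding, functionality and totality applied to predicates of the input clauses.

We define the *width* of an input-output pair. A computable, order-invariant rearrangement has bounded width if and only if some program for it can be freed of ADTs without difference predicates, leaving clauses with a model definable in linear integer arithmetic. Hence no program at all for reversal, sorting or tree flattening can be verified in this way. If arbitrary models are allowed, the program must use integers of $\Omega(wb)$ bits on almost all $b$-bit labelings of a pair of large width $w$, as $b$ grows. This bound is tight for reversal. In contrast, every computable rearrangement of lists has a program that can be verified with one application of differential replacement.

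## 1 Introduction

Many verification problems reduce to the satisfiability of *constrained Horn clauses* (CHCs). Solvers work well on clauses over linear integer arithmetic (LIA), where they prove satisfiability by finding a model defined by LIA formulas. They work less well on lists and trees. One remedy is to remove these data types beforehand by the fold/unfold rules [2, 5, 6].

De Angelis, Fioravanti, Pettorossi and Proietti [1] added a *differential replacement* rule to this method. It introduces *difference predicates*, which play the role of lemmas. On 168 valid benchmark properties, their algorithm terminates 117 times with the rule and 94 times without it. Difference predicates were also used to prove that several sorting programs permute their input [3].

These experiments concern one strategy and particular programs. Could a better strategy, applied to a better program for the same function, do without difference predicates? We answer this for the permutation property, written as in [3] as one goal that compares two occurrence counts. Section 3 gives the exact rules. Our contributions are the following.

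1. We define the width of an input-output pair. For computable, order-invariant rearrangements, some program has an ADT removal with an LIA-definable model and no differential replacement exactly when the width is bounded (Theorem 3). The lower bound covers all programs, including nondeterministic ones that do arithmetic on the data.
2. For arbitrary models we prove a lower bound on the size of the integers and of the computations, which is tight for reversal (Theorem 2). In particular, programs that reverse or sort by moving and comparing their elements have no satisfiable ADT removal without differential replacement.
3. For every computable rearrangement of lists, some program is verified with a single application of differential replacement (Theorem 4).

Section 2 explains the idea on an example. Sections 3 and 4 give the rules and the notion of width. Section 5 proves the lower bounds, and Section 6 the positive results. Section 7 discusses related work.

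## 2 A Motivating Example

The following clauses express that reversal preserves occurrence counts, which is the property of IsaPlanner goal 52 in [1, Table 5]. The expression δ(X,V) stands for 1 if X=V and for 0 otherwise.

```
1. false :- N=\=M, reverse(S,T), count(V,S,N), count(V,T,M).
2. reverse([],[]).
3. reverse([X|Xs],T) :- reverse(Xs,R), snoc(R,X,T).
4. snoc([],X,[X]).
5. snoc([Y|Ys],X,[Y|Zs]) :- snoc(Ys,X,Zs).
6. count(V,[],N) :- N=0.
7. count(V,[X|Xs],N) :- N=N0+δ(X,V), count(V,Xs,N0).
```

Define `new(V,N,M)` by the three atoms of clause 1. Unfolding gives the recursive clause

```
8. new(V,N,M) :- N=N0+δ(X,V), reverse(Xs,R), snoc(R,X,T),
                 count(V,Xs,N0), count(V,T,M).
```

It cannot be folded using that definition, because nothing counts the elements of `R`. Differential replacement supplies the missing atom.

The obstacle remains if we rewrite `reverse`. Without differential replacement, `V` is passed only to the descendants of the two `count` atoms of the goal, and each reads its list from the left. Suppose that `S` has $n$ distinct elements and that half of them have been read. Wherever the other atom stands in `T`, at least $\lfloor n/2\rfloor$ elements have been read by exactly one of the two atoms. A model of the transformed clauses must let the remaining counts differ for these values of `V`, and must forbid this for values outside the list. A fixed LIA formula cannot single out arbitrarily many scattered integers.

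## 3 Constrained Horn Clauses and Transformation Rules

A *clause* has the form $H\leftarrow c,B$. The head $H$ is an atom or *false*, the constraint $c$ is a quantifier-free formula over LIA and booleans, and $B$ is a conjunction of atoms. Clauses with head *false* are *goals*, and the others are *definite*. Integers and booleans are the *basic* types. As in [1], all terms of basic type inside atoms are variables. When we repeat such a variable in one atom, this abbreviates an equality constraint.

A *proof* of a ground atom is a finite tree of ground instances of definite clauses, with true constraints, that derives the atom.

A transformation sequence $P_0\Rightarrow\dots\Rightarrow P_\nu$ comes with a mapping $\ell$ from predicates to natural numbers, called *levels*. In the definite clauses of $P_0$, no body atom has a higher level than the head. An atom is *old* if its predicate occurs in $P_0$. Each step applies one of the following rules of [1].

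- **(R1) Definition.** Add a clause $\mathit{newp}(\bar X)\leftarrow d,B$, where *newp* is fresh and the atoms of $B$ are old. The level of *newp* is the greatest level in $B$.
- **(R2) Unfolding.** Replace a clause by its resolvents, on one body atom, with the clauses of $P_0$. Omit those with an unsatisfiable constraint.
- **(R3) Folding.** Let $H'\leftarrow d,B$ be an earlier definition. In a clause $H\leftarrow c,B\theta,G$, replace $B\theta$ by $H'\theta$. This requires that $c$ entails $d\theta$, and that $H$ is *false* or $\ell(H)\ge\ell(H')$.
- **(R4) Clause deletion.** Delete a clause whose constraint is unsatisfiable.
- **(R5) Functionality.** Let $F(X,Y)$ be a conjunction whose variables are those of the tuples $X$ and $Y$, and in which $X$ determines $Y$ in the least model. Replace $F(X,Y),F(X,Z)$ by $Y=Z,F(X,Y)$. ADT equalities are applied as substitutions.
- **(R6) Totality.** Delete from a body a total conjunction whose outputs occur nowhere else in the clause.
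- **(R7) Differential replacement.** Let $\mathit{diff}(\bar Z)\leftarrow d,F,R$ be a definition, where $F$ and $R$ are total, functional conjunctions. In a clause $H\leftarrow c,F,G$, replace $F$ by $R,\mathit{diff}(\bar Z)$. This requires that the outputs of $R$ are fresh, $c$ entails $d$, and $\ell(H)>\ell(\mathit{diff})$.

**Throughout, R2, R5 and R6 are applied to old atoms only.** The algorithm of [1] uses them in this way, and the functionality of a new predicate would itself be a lemma in need of proof. We also assume Condition (U) of [1]: every definition used for folding is unfolded at some step, on an atom of the same level as its head.

The *output* of a sequence consists of the goals of $P_\nu$ and the clauses of $P_\nu$ for all predicates on which they depend. The sequence is a *removal* if all atoms in its output have only arguments of basic type. A removal is *plain* if it does not use R7.

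Let $\mathcal M$ be the least model of the definite clauses of $P_0$ together with all the definitions. We use two results of [1].

**Fact 1** ([1, Theorem 2 and Lemma 2]). $\mathcal M$ is contained in the least model of the definite clauses of $P_\nu$. Hence an atom of $\mathcal M$ whose predicate occurs in the output is true in every model of the output.

**Fact 2** ([1, Theorem 6]). Suppose that R7 is not used. Suppose also that each folding satisfies Condition (E): $\theta$ maps the variables occurring only in the body of the definition to distinct variables, which occur neither in the rest of the clause nor in the images of other variables. If $P_0$ is satisfiable, then so is $P_\nu$.

## 4 The Width of a Rearrangement

### 4.1 The verification problem

Fix finitely many ADTs whose constructors take integers and terms of these types as arguments. The integers in a ground term are its *labels*. For each constructor $\mathsf k$ we have the clause

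$$\mathit{count}(V,\mathsf k(\bar X,\bar U),N)\leftarrow N=\sum_i\delta(X_i,V)+\sum_jN_j,\ \ \mathit{count}(V,U_1,N_1),\dots,\mathit{count}(V,U_e,N_e).$$

It may instead be written as one clause for each outcome of the tests $X_i=V$. Our results hold for both versions.

A *program* is a finite set of definite clauses that defines *count* in this way and has a distinguished binary predicate $f$ on two of these types. It is otherwise arbitrary and may use further ADTs. It is a *program for* the relation that $f$ denotes in the least model. A removal *of* the program starts from the program together with the goal

$$\mathit{false}\leftarrow N\ne M,\ f(S,T),\ \mathit{count}(V,S,N),\ \mathit{count}(V,T,M).\tag{G}$$

A *rearrangement* is a set $\rho$ of pairs $(s,t)$ of ground terms in which $s$ and $t$ have the same multiset of labels. We call it *computable* if it has a program. A pair is *simple* if $s$ and $t$ have the same labels and neither repeats a label.

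We call $\rho$ *order-invariant* if:

- it is closed under applying a strictly increasing map to the labels of a pair; and
- each of its pairs is the image of one of its simple pairs under some map on labels.

Reversal, sorting and the usual tree traversals are order-invariant. For sorting, the second condition is met by breaking ties.

### 4.2 Width

Let $(s,t)$ be a simple pair. An *occurrence* is an occurrence of an ADT subterm in $s$ or in $t$.

**Definition 1.** A *front* is a set of pairwise disjoint occurrences. A label is *pending* in a front if it appears in exactly one member. The *cost* of a front is its number of members plus its number of pending labels.

A *dismantling* is a finite tree of fronts whose leaves are empty and whose other nodes are of two kinds:

- an *opening* has one child, obtained by replacing one member by its immediate ADT subterms;
- a *splitting* has two children, which partition it.

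The cost of a dismantling is the greatest cost of its fronts. The *width* $w(s,t)$ is the least cost of a dismantling with root $\{s,t\}$. A rearrangement has *bounded width* if the widths of its simple pairs are bounded.

Mirroring a tree has bounded width: open the two roots, and split the subtrees into matching pairs. Concatenating, merging and partitioning lists also have bounded width, when two lists are packed into one term by a pair constructor.

**Proposition 1.** *Let $(s,t)$ be a simple pair of width $w$.*

*(i) Suppose that $s$ and $t$ are lists of length $n$. Let $\kappa_i$ be the number of labels among the first $i$ of $s$ but not among the first $i$ of $t$, and let $\kappa=\max_i\kappa_i$. Then $\kappa\le w\le2\kappa+3$. For reversal, $\kappa=\lfloor n/2\rfloor$.*

*(ii) If $s$ is a complete binary tree with $2^h-1$ labeled inner nodes and $t$ is a list, then $w\ge h/3$.*

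*Proof.* (i) Opening the two lists alternately costs at most $2\kappa+3$.

For the lower bound, let $A_i$ and $B_i$ be the sets of labels after position $i$ in $s$ and in $t$. Every dismantling has a front containing the suffix of $s$ after position $i$. Its pending labels are $A_i\triangle B_j$ for some $j$, with $j=n$ if it has no member in $t$. Since $|B_i\triangle B_j|=|i-j|\le|A_i\triangle B_j|$, we get $2\kappa_i=|A_i\triangle B_i|\le2|A_i\triangle B_j|$.

(ii) Let $g$ be least with $2^g-1>2w$, so that $g\le2w+1$. If $h<g$ we are done, so assume $h\ge g$. In a dismantling of cost $w$, follow the path of the fronts that have a member in $t$.

If a splitting sends a subtree of $s$ off this path, each of its labels is pending on the path just before or just after the splitting. The subtree therefore has at most $2w$ labels, and its height is less than $g$. In the last front of the path the member in $t$ is the empty list, so all labels present are pending. Hence every subtree of height at least $g$ is opened on the path.

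Consider the first opening of a subtree of height $g$. This subtree and its ancestors have $h-g$ siblings. Each sibling contains an unopened subtree of height $g$, and so contains a member of the current front. Thus $w\ge h-g+1\ge h-2w$. ∎

## 5 Limits of ADT Removal without Difference Predicates

### 5.1 The lower bounds

**Theorem 1 (Definable models).** *Suppose that a program has a plain removal whose output has an LIA-definable model. Then there is a constant $K$ such that $w(s,t)\le K$ for every simple pair that satisfies $f$ and whose labels are pairwise more than $K$ apart.*

For a simple pair $(s,t)$ with $n$ labels and a set $L$ of $n$ integers, let $(s_L,t_L)$ be its order-preserving relabeling by $L$. Relabeling does not change the width.

**Theorem 2 (Arbitrary models).** *Suppose that a program has a plain removal whose output is satisfiable. Then there is $\varepsilon>0$ with the following property. Let $(s,t)$ be a simple pair with $n$ labels and width $w\ge1/\varepsilon$, and let $L$ be a uniformly random $n$-subset of $\{0,\dots,2^b-1\}$. With probability tending to 1 as $b\to\infty$, every proof of $f(s_L,t_L)$ contains an integer of at least $\varepsilon wb$ bits and has at least $\varepsilon wb$ nodes.*

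The next example shows that definability cannot be dropped from Theorem 1, and that Theorem 2 is tight for reversal.

**Example 1.** This program reverses a list by using an integer as a stack.

```
f(S,T) :- A=0, enc(S,A,C), dec(C,T).
enc([],A,C) :- C=A.
enc([X|Xs],A,C) :- push(X,A,B), enc(Xs,B,C).
dec(C,[]) :- C=0.
dec(C,[X|Xs]) :- C>0, push(X,A,C), dec(A,Xs).
push(X,A,C) :- X=0,  C=4*A+1.
push(X,A,C) :- X= -1, C=4*A+2.
push(X,A,C) :- X=\=0,   X=2*Y,   C=4*B+3, push(Y,A,B).
push(X,A,C) :- X=\= -1, X=2*Y+1, C=4*B+4, push(Y,A,B).
```

The predicate `push` is a total function of `(X,A)`, with a positive value when `A` is nonnegative. It is injective, because `C` modulo 4 determines the clause used. So `f` is reversal. On $n$ labels of $b$ bits, its proofs have $O(nb)$ nodes and integers of $O(nb)$ bits.

Introduce the definitions

```
new1(V,A,C,N) :- enc(S,A,C), count(V,S,N).
new2(V,C,M)   :- dec(C,T), count(V,T,M).
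```

In each, unfold the first atom and then the second, and fold the recursive clauses. In (G), unfold `f` and fold with both definitions. This is a plain removal that satisfies Condition (E), so its output is satisfiable by Fact 2. By Theorem 1, none of its models is LIA-definable. ∎

### 5.2 From a removal to a dismantling

Both theorems follow from one lemma.

**Lemma 1.** *Let $\mathcal I$ be a model of the output of a plain removal. There are a constant $\gamma\ge1$ and a finite set $\Psi$ of relations $\psi(v,\bar a)$, between an integer and a tuple of at most $\gamma$ basic values, with the following properties.*

*(a) If $\mathcal I$ is LIA-definable, so is every member of $\Psi$.*

*(b) Let $(s,t)$ be a simple pair with label set $L$, and let $\Pi$ be a proof of $f(s,t)$. Then there are $\psi\in\Psi$ and $\bar a$, whose integer entries are 0, 1 or integers occurring in $\Pi$, such that the set $\Lambda=\{v\in\mathbb Z:\psi(v,\bar a)\}$ satisfies*

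$$\Lambda\subseteq L\qquad\text{and}\qquad w(s,t)\le\gamma\,(|\Lambda|+1).$$

*Proof.* Fix $s$, $t$ and $\Pi$. We take an integer $v\notin L$, pretend that one copy of it sits at an occurrence $o$, and follow this false claim through the transformation.

Let $u_p$ be the term at occurrence $p$. Put $\chi(o,p)=1$ if $o$ lies within $p$, including the case $o=p$, and $\chi(o,p)=0$ otherwise. We also use an index $\bot$ with $\chi(\bot,p)=0$ for all $p$.

A *configuration* consists of a clause $H\leftarrow c,B$, a set $O$ of occurrences, and a valuation $\sigma_{v,o}$ for each $v\in\mathbb Z\setminus L$ and each $o\in O\cup\{\bot\}$. It must satisfy two conditions.

**(C1)** Each old atom of $B$ is assigned one of three kinds, which describes its instance under every $\sigma_{v,o}$.

- A *fixed* atom has the same instance for all $v,o$, namely the atom derived at a chosen node of $\Pi$.
- An atom *active at $p$* has instance $\mathit{count}(v,u_p,\chi(o,p))$. The occurrences of the active atoms are pairwise disjoint and form the *front* of the configuration. All occurrences within them belong to $O$.
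- An *idle* atom has instance $\mathit{count}(v,u,0)$. Here $u$ is a subterm of $s$ or $t$, independent of $v$ and $o$, that shares no label with the front.

**(C2)** For all $v\notin L$ and $o\in O$, the valuation $\sigma_{v,o}$ satisfies $c$ and makes $H$ false in $\mathcal I$.

Since $v\notin L$, Condition (C1) implies:

**(∗)** Under $\sigma_{v,o}$ every old atom is in $\mathcal M$, except for an atom active at an occurrence containing $o$.

The *root configuration* is on (G). Its set $O$ contains all occurrences, its $f$ atom is fixed, and its two *count* atoms are active at $s$ and at $t$. For $o\in O$, exactly one of $N,M$ has value 1, so (C2) holds.

**Step 1: following a configuration.** Whenever a step of the sequence transforms the clause of a configuration, we pass to a configuration on one of the derived clauses. We stop if $O$ becomes empty, in which case the front is empty too. Otherwise $c$ is satisfiable, so R4 does not apply.

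*Unfolding.* For a fixed atom, use the clause instance at its node of $\Pi$. The new atoms are fixed at the children of that node.

For an active or idle atom, use the *count* clause for the top constructor of its term, with all tests $X_i=V$ false. If the atom is idle, so are the new atoms. If it is active at $p$, remove $p$ from $O$ and make the new atoms active at the immediate ADT subterms $p_j$. For the remaining indices we have $\chi(o,p)=\sum_j\chi(o,p_j)$, so the constraint of the *count* clause holds.

In each case the chosen clause does not depend on $v$ or $o$. The extended valuations unify the atom with the head of that clause, so they factor through the most general unifier. They satisfy the resulting constraint for $o\in O$. Thus, if $O\ne\emptyset$, R2 derives this resolvent.

*Functionality.* By (∗), both $F(X,Y)$ and $F(X,Z)$ hold under each $\sigma_{v,\bot}$. Hence corresponding atoms have equal instances. As $v$ varies, this shows that fixed atoms correspond to fixed atoms, and that active or idle atoms correspond to active or idle atoms with the same term.

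Suppose that an atom involved is active at $p$ and that $u_p$ has a label. Its partner cannot be idle, by (C1). So the partner is active at the occurrence of $u_p$ on the other side of the pair.

Remove from $O$ all occurrences within the active atoms involved, and declare the survivors among these atoms idle. Both copies of each of their labels have left the front, so (C1) holds. For each remaining $o$, the atoms involved have the same instances as for $\bot$. Hence $Y=Z$ holds, which gives (C2).

*Totality.* Keep $O$ and the valuations.

*Folding.* Keep $O$ and the valuations, extending the latter arbitrarily to any fresh variables. Record the front $\Phi$ formed by the active atoms that were folded. Later steps neither remove the new atom nor change its instances, and the occurrences within $\Phi$ stay in $O$.

**Step 2: the children of a configuration.** Suppose that we reach $P_\nu$ with $O\ne\emptyset$, at a clause of the output. This clause has no ADTs, so its old atoms are fixed. They are true in $\mathcal I$ by Fact 1.

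Let $o\in O$. Consider an atom $H'\theta$ produced by folding with $H'\leftarrow d,B$, with recorded front $\Phi$. Under $\sigma_{v,o}$ the constraint $d\theta$ holds, by (C2) and the condition of R3. If $o$ is not within $\Phi$, then $B\theta$ holds by (∗), so $H'\theta$ is true in $\mathcal I$ by Fact 1.

The final clause is true in $\mathcal I$, while its constraint is true and its head is false. So some body atom is false. The recorded fronts are pairwise disjoint, and we conclude:

**(∗∗)** Each $o\in O$ lies within exactly one recorded front, and the corresponding atom $H'\theta$ is false in $\mathcal I$ under $\sigma_{v,o}$.

In particular, R6 never deleted an active atom. Its occurrence would have stayed in $O$ outside all recorded fronts.

For each folding with $\Phi\neq\emptyset$, form a *child configuration* on the definition $H'\leftarrow d,B$. Its valuations are $X\mapsto\sigma_{v,o}(X\theta)$, taken at the folding step. Its atoms inherit their kinds, and its set $O$ consists of the occurrences within $\Phi$. Condition (C2) follows from (∗∗).

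By Condition (U), this definition is unfolded at some step. We follow the child from that step. Its predicate occurs in the output, so any clause of $P_\nu$ that we reach belongs to the output. The construction can therefore be repeated.

**Step 3: the construction is finite.** Let the weight of a fixed atom be the size of its subproof in $\Pi$. Let the weight of an active or idle atom be the number of constructors in its term. Unfolding decreases the total weight of the old atoms, and no other step increases it. We follow each child starting with an unfolding, so its own children have smaller weight. Each configuration has at most $\nu$ children. Hence the tree of configurations is finite.

**Step 4: pending labels are recorded by $\mathcal I$.** Take a child configuration on $H'\leftarrow d,B$, with an atom active at $p$. Call the first arguments of its active and idle atoms the *query variables*. They take the value $v$ under $\sigma_{v,p}$ for every $v\notin L$, so by (C1) they occur in no other positions of $B$. The other variables of $B$ have values independent of $v$. Let $\bar a$ list the values of those of basic type. Its integer entries are 0, 1 or integers of $\Pi$.

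Let $\bar Y$ be the variables of the definition that do not occur in $B$. In the formula

$$\forall\bar Y\ \bigl(d\ \rightarrow\ H'\text{ is true in }\mathcal I\bigr),$$

replace the query variables by $v$ and the other basic variables of $B$ by $\bar a$. Call the result $\psi(v,\bar a)$. The relation $\psi$ depends only on the definition and on the choice of query variables. Let $\Psi$ consist of these finitely many relations and the empty relation. This gives (a).

Put $\Lambda=\{v:\psi(v,\bar a)\}$. For $v\notin L$, the valuation $\sigma_{v,p}$ refutes $\psi(v,\bar a)$ by (C2). Thus $\Lambda\subseteq L$.

Now let $x$ be a label of $u_p$ that is pending in the front. Modify $\sigma_{v,p}$ by giving the query variables the value $x$. The label $x$ occurs once in $u_p$ and in no other active or idle term. So all atoms of $B$ are now in $\mathcal M$, including $\mathit{count}(x,u_p,1)$. By Fact 1, $H'$ is true in $\mathcal I$ for all values of $\bar Y$ that satisfy $d$. Thus $x\in\Lambda$.

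**Step 5: the dismantling.** Let $\lambda$ be the greatest size of a set $\Lambda$ from Step 4, or 0 if there is none. Let $k\ge2$ bound the number of atoms in a definition, and let $r$ bound the arity of the constructors. By Step 4, the front of the root and of each child costs at most $k(\lambda+1)$.

As we follow a configuration, its front changes in only three ways.

- Unfolding an active atom is an opening. It raises the cost by at most $r$.
- Folding splits off the front of a child. A label that becomes pending in the remainder is pending in that child, so the cost rises by at most $k\lambda$.
- Functionality splits off terms without labels and pairs of equal terms. This does not raise the cost. Each such term or pair has a dismantling of cost at most $2r+2$: open the roots, separate the subterms or pairs of subterms, and repeat.

The front ends up empty. Attaching the dismantlings of the children recursively gives a dismantling of $\{s,t\}$ of cost at most

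$$k(\lambda+1)+\nu(r+k\lambda)+2r+2.$$

This proves (b) for a constant $\gamma$ that depends only on the removal. ∎

### 5.3 Proofs of the lower bounds

*Proof of Theorem 1.* By quantifier elimination [7], there are $q$ and $\mu$ such that each $\psi\in\Psi$ is a boolean combination of at most $q$ linear inequalities and of congruences whose moduli divide $\mu$. For fixed $\bar a$, the inequalities cut $\mathbb Z$ into at most $q+1$ intervals. On each interval, $\psi(v,\bar a)$ has period $\mu$ in $v$.

Suppose that the labels are more than $\mu$ apart, and take $\Lambda$ from Lemma 1. If one interval contained two elements $x<y$ of $\Lambda$, then it would contain $x+\mu$, and $x+\mu\in\Lambda\subseteq L$. This is impossible. So $|\Lambda|\le q+1$, and $K=\max\{\mu,\gamma(q+2)\}$ works. ∎

*Proof of Theorem 2.* Assume $w\ge2\gamma$. Put $m=\lceil w/(2\gamma)\rceil$ and $h=mb/(2\gamma)$.

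Suppose that some proof of $f(s_L,t_L)$ contains only integers of absolute value less than $2^h$. By Lemma 1, $L$ contains a set $\Lambda$ of at least $m$ elements. This set is determined by one of at most $|\Psi|\,2^{(h+2)\gamma}$ choices of $(\psi,\bar a)$. A fixed set of at least $m$ elements lies in $L$ with probability at most $(n/2^b)^m$. So the probability that such a proof exists is at most

$$|\Psi|\,4^\gamma\,n^m\,2^{-mb/2},$$

which tends to 0. Since $h\ge wb/(4\gamma^2)$, this gives the bound on integers.

For the bound on nodes, take a proof with $z$ nodes. Rename its clauses apart and unify them along the tree, unifying the root with $f(s_L,t_L)$. Fix the booleans and the outcomes of all integer comparisons as in the given proof. What remains is a feasible system of $O(z)$ linear inequalities in $O(z)$ integer unknowns. Each inequality has boundedly many nonzero coefficients of bounded size, and a constant term of size $O(2^b)$.

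By Hadamard's inequality, the subdeterminants of the augmented matrix are bounded in absolute value by some $\Delta=2^{O(z+b)}$. A feasible integer system in $j$ unknowns has a solution with entries at most $(j+1)\Delta$ in absolute value [8, Theorem 17.1]. Giving fixed values to the remaining variables, we obtain a proof of the same atom whose integers have $O(z+b)$ bits. The constants depend only on the program.

The first part now gives $z+b=\Omega(wb)$. Thus $z=\Omega(wb)$ once $w$ exceeds a constant, and a sufficiently small $\varepsilon$ gives both claims. ∎

## 6 Programs That Can Be Verified

### 6.1 Without difference predicates

Call a program *word-size* if there is a constant $\alpha$ with the following property. For each simple pair $(s,t)$ and all sufficiently large $b$, every true atom $f(s_L,t_L)$ with $L\subseteq\{0,\dots,2^b-1\}$ has a proof whose integers have at most $\alpha b$ bits. Programs that only move and compare labels are word-size, whatever arithmetic they do on lengths and positions.

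**Theorem 3 (Width criterion).** *For a computable, order-invariant rearrangement $\rho$, the following are equivalent.*

1. *$\rho$ has bounded width.*
2. *Some program for $\rho$ has a plain removal whose output has an LIA-definable model.*
3. *Some word-size program for $\rho$ has a plain removal whose output is satisfiable.*

By Proposition 1, and since sorting reverses decreasing lists, we obtain the following.

**Corollary 1.** *No program for list reversal, for sorting, or for flattening binary trees in preorder, inorder, postorder or level order has a plain removal whose output has an LIA-definable model. No word-size program for these functions has a plain removal with a satisfiable output.*

The second statement covers the clauses of Section 2 and the permutation problems for insertion sort, selection sort and quicksort considered in [3].

For the proof we need a way to ignore part of a program. To *erase* a set of definite clauses, introduce $e_p\leftarrow p(\bar X)$ for each of its predicates $p$, with $e_p$ nullary. Unfold each definition once, and fold each resulting body atom separately. The derived clauses have no ADTs, and they hold when every $e_p$ is true.

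*Proof of Theorem 3.* By order invariance, every simple pair of $\rho$ can be relabeled so that its labels are far apart. So (2) implies (1) by Theorem 1. Under (3), Theorem 2 gives $\varepsilon w\le\alpha$ for every width $w\ge1/\varepsilon$ in $\rho$, which also implies (1). We now assume (1) and construct one program that satisfies both (2) and (3).

*The program.* Take a program for $\rho$, rename its predicates apart, and call its main predicate *spec*. We may assume that it is word-size. Indeed, it can first replace each label by the number of smaller labels in the pair. This needs only comparisons and counters, and by order invariance it does not affect membership in $\rho$.

Choose a dismantling of cost at most $K$ for every simple pair of $\rho$. Represent each front by an atom $\mathit{net}_\tau(\bar u,\bar x)$. Here $\bar u$ lists the terms of its members, those in $s$ first, and $\bar x$ lists its pending labels. The index $\tau$ records the type and a sign for each argument:

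- members in $s$ have sign $+$, and members in $t$ have sign $-$;
- a pending label has the sign opposite to that of the member containing it.

Thus every label has total signed multiplicity zero in the atom.

Each node of a dismantling gives a ground clause, whose head represents the node and whose body represents its children. Replace each member of the child fronts by its own ADT variable, in both head and body. Replace each remaining label by an integer variable, using the same variable for the same label. Since costs are at most $K$, only finitely many clauses arise up to renaming. Call this set *Net*. Its clauses have two properties.

- Each ADT variable occurs once in the head and once in the body, with the same sign.
- Each integer variable has the same signed multiplicity in the head as in the body.

The second holds because, in the ground clause, each label has total zero on both sides, and the replaced members contribute equally to the two sides.

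The program consists of *Net*, the clauses for *spec* and *count*, and

$$f(S,T)\leftarrow\mathit{spec}(S,T),\ \mathit{net}_{\tau_0}(S,T),$$

where $\tau_0$ is the index of the root fronts. Each chosen dismantling is a proof of $\mathit{net}_{\tau_0}(s,t)$. Proofs from *Net* remain proofs under any map on labels, so this atom holds for all pairs of $\rho$. Hence we have a word-size program for $\rho$.

*The removal.* Give all predicates level 0 and erase the clauses for *spec*. For each $\tau$, define

$$\mathit{new}_\tau(V,\bar N,\bar X)\leftarrow\mathit{net}_\tau(\bar U,\bar X),\ \mathit{count}(V,U_1,N_1),\dots,\mathit{count}(V,U_e,N_e),$$

omitting $V$ for the empty front. Unfold the *net* atom. In clauses that come from an opening, also unfold the *count* atom of the opened member. Every ADT variable now occurs in exactly one *net* atom and one *count* atom. Fold each *net* atom together with its *count* atoms. Finally, unfold $f$ in (G) and fold twice, obtaining

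$$\mathit{false}\leftarrow N\ne M,\ e_{\mathit{spec}},\ \mathit{new}_{\tau_0}(V,N,M).$$

This is a plain removal that uses only R1–R3.

*The model.* Interpret $\mathit{new}_\tau(V,\bar N,\bar X)$ by

$$\sum_i\pm N_i+\sum_j\pm\,\delta(X_j,V)=0,$$

with the signs given by $\tau$. By the two properties of *Net*, the constraint of each derived clause makes this sum for the head equal to the total of the sums for the body atoms. So these clauses hold. For $\tau_0$ the formula is $N-M=0$, so the goal holds too. ∎

### 6.2 With one difference predicate

For lists, the width restriction disappears as soon as R7 may be used once.

**Theorem 4.** *Every computable rearrangement of lists has a program with a removal that applies R7 exactly once and whose output has an LIA-definable model.*

*Proof.* Let `spec` define the rearrangement, with its predicates renamed apart. Add the clauses for `count` and the following ones.

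```
f(S,T) :- spec(S,T), perm(S,T).
perm([],[]).
perm([A|X],Y) :- perm(X,Z), ins(I,A,Z,Y).
ins(I,A,Z,[A|Z]) :- I=<0.
ins(I,A,[],[A]) :- I>0.
ins(I,A,[B|Z],[B|Y]) :- I>0, J=I-1, ins(J,A,Z,Y).
```

Since `perm` holds for all permutations, `f` and `spec` coincide. Give `count` and `ins` level 0, and all other predicates level 1. Erase the clauses for `spec`, and define

```
new(V,N,M) :- perm(X,Y), count(V,X,N), count(V,Y,M).
diff(V,I,A,M0,M) :- ins(I,A,Z,Y), count(V,Y,M), count(V,Z,M0).
cnt(V,N) :- count(V,Z,N).
```

Unfold `perm` in the first definition. In the recursive clause, apply R7 to replace `ins(I,A,Z,Y), count(V,Y,M)` by `count(V,Z,M0), diff(V,I,A,M0,M)`. The replaced conjunction and the new `count` atom are total and functional, `M0` is fresh, and the level condition is $1>0$. Then unfold the `count` atoms whose list argument is not a variable, and fold using `new`.

In the definition of `diff`, unfold `ins` and then such `count` atoms. In the first case, apply R5 and fold using `cnt`. In the third, fold using `diff`. Unfold and fold the definition of `cnt`. In (G), unfold `f` and fold twice.

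Up to equivalent constraints, the output consists of ADT-free clauses for `cnt` and the erased predicates, together with

```
false :- N=\=M, e_spec, new(V,N,M).
new(V,N,M) :- N=0, M=0.
new(V,N,M) :- N=N0+δ(A,V), new(V,N0,M0), diff(V,I,A,M0,M).
diff(V,I,A,M0,M) :- I=<0, M=M0+δ(A,V), cnt(V,M0).
diff(V,I,A,M0,M) :- I>0, M0=0, M=δ(A,V).
diff(V,I,A,M0,M) :- I>0, J=I-1, M0=K0+δ(B,V), M=K+δ(B,V),
                    diff(V,J,A,K0,K).
```

Interpret `new` by `N=M`, `diff` by `M=M0+δ(A,V)`, and the other predicates by *true*. All clauses hold. ∎

## 7 Related Work and Conclusions

The rules studied here and their correctness theorems come from [1], which builds on [5, 6]. ADT removal descends from deforestation [9] and from the elimination of unnecessary variables [10]. The closest earlier positive result is Theorem 3 of [2], a syntactic condition on a given set of clauses that guarantees a removal without difference predicates. The closest negative evidence is the failure of particular strategies on particular programs [1, 3]. For the goal (G), our Theorem 3 gives a necessary and sufficient condition that ranges over all strategies and all programs for a function.

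The derivation in Theorem 4 follows the treatment of insertion sort in [3]. Catamorphic abstraction [4] adds atoms such as *count* to intermediate data systematically. Our lower bounds show that R1–R6 cannot replace that step, even after the program is rewritten.

Zhu [11] bounds the efficiency gain that fold/unfold transformations can achieve from a given program. Unprovability results for particular statements are known for cut-free cyclic proofs [12] and for clause set cycles [13]. Kostyukov, Mordvinov and Fedyukovich [14] use pumping lemmas to show that given clauses have no models in certain assertion languages. We know of no earlier lower bound for ADT removal that holds for every implementation of a function.

Some ingredients of our proofs are classical. On lists, width is a form of cutwidth. Proposition 1(ii) adapts the tree-pebbling argument of Paterson and Hewitt [15]. The counting in Theorem 2 is in the spirit of Hennie's crossing sequences [16].

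Our results have three limits. First, bounded width guarantees that *some* program can be verified, and the one we construct contains a nondeterministic check of its result. Second, the choice of *count* matters: a program can check equality of list lengths in one pass, so there is no analogous lower bound for that property. Third, the lower bounds concern the single goal (G) and the rules of Section 3, which include no free case analysis on constraints. We leave open how much such a rule would add.
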